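# STRONG CONVERGENCE AND ERROR BOUNDS OF REGULARIZED TIME-STEPPING METHODS FOR ROBUSTLY DISSIPATIVE DIFFERENTIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang [SIAM J. Optim., 23(2013), pp. 1647-1671] showed that bounded iterates of the regularized time-stepping method for a $P_0$-function differential variational inequality (DVI) yield a weak solution, provided that the discrete multipliers converge strongly. We show that this proviso cannot simply be deleted, and we replace it by conditions on the data. For Lipschitz data satisfying a robust dissipativity condition, the state error is $O(h+\mu)$ whenever the DVI has a weak solution with bounded multiplier. Here the stepsize $h$ and the regularization parameter $\mu$ are unrelated. If moreover the constraint is tame (for instance semialgebraic) and the iterates are bounded, then such a solution exists, the discrete velocities converge almost everywhere, and the discrete multipliers converge strongly to the set of exact multipliers. Monotonicity and convexity of the solution sets are not required. For $P_0$-matrix linear complementarity systems, the dissipativity condition is equivalent to Lipschitz dependence of the state on the initial value and the input. It holds for passive systems with a positive definite storage matrix. For these systems, under initial solvability and a range and smoothness condition on the input, we obtain the sharp orders $h+\mu$ for the state and $\sqrt{h+\mu}$ for the least-norm multiplier.

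**Keywords:** differential variational inequalities, $P_0$-function, Tikhonov regularization, error bounds, Whitney stratification.

**AMS Subject Classifications:** 90C33, 65L20, 34A60

## 1. Introduction.

For a nonempty closed convex set $\Omega\subseteq R^m$ and a continuous map $\Phi:\Omega\to R^m$, let $\mathrm{SOL}(\Omega,\Phi)$ be the set of $y\in\Omega$ such that $(y'-y)^T\Phi(y)\ge0$ for all $y'\in\Omega$. We are concerned with the differential variational inequality (DVI)

$$\dot x(t)=F(t,x(t),y(t)),\qquad y(t)\in\mathrm{SOL}(\Omega,G(t,x(t),\cdot)),\qquad x(0)=x^0\in R^n. \tag{1.1}$$

A weak solution on $[0,T]$ consists of an absolutely continuous *state* $x$ and an integrable *multiplier* $y$ satisfying (1.1) almost everywhere. An important special case is the linear complementarity system (LCS)

$$\dot x=Ax+By,\qquad 0\le y\perp Qx+My+g(t)\ge0. \tag{1.2}$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum on $[0,T]$. The following assumption is in force throughout.

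**(A)** $\Omega=\prod_{\nu=1}^N\Omega_\nu$, where each $\Omega_\nu\subseteq R^{m_\nu}$ is closed and convex. The maps $F$ and $G$ are Lipschitz on $[0,T]\times R^n\times\Omega$ with constant $\kappa$. Each $G(t,x,\cdot)$ is a $P_0$-function: for distinct $y,y'\in\Omega$ there is $\nu$ with $y_\nu\ne y'_\nu$ and $(y_\nu-y'_\nu)^T(G_\nu(t,x,y)-G_\nu(t,x,y'))\ge0$.

Fix $\sigma\in[0,1]$, and let $h=T/N_h$, $t_i=ih$ and $\mu>0$. The regularized time-stepping method of Chen and Wang [7] is

$$\begin{aligned}x^{i+1}&=x^i+hF(t_{i+1},\sigma x^i+(1-\sigma)x^{i+1},y^{i+1}),\\ y^{i+1}&\in\mathrm{SOL}(\Omega,G(t_{i+1},x^{i+1},\cdot)+\mu I).\end{aligned} \tag{1.3}$$

Let $x^h_\mu$ be the piecewise linear interpolant of the $x^i$, and let $y^h_\mu=y^i$ on $(t_{i-1},t_i]$. The main result of [7], Theorem 3.2 there, assumes that the $y^i$ are uniformly bounded. It gives a sequence along which $x^h_\mu$ converges uniformly and $y^h_\mu$ converges weakly. The limit is identified as a weak solution only if $y^h_\mu$ is also assumed to converge strongly in $L^2$. This hypothesis concerns the computed sequence rather than the problem, and it cannot simply be removed.

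**Example 1.1.** Let $\Omega=[-1,1]^2\times[0,1]$, $x^0=0$, and

$$F=(y_2,\ \tfrac12-y_1,\ y_3)^T,\qquad G=(x_1,\ x_2,\ y_3-y_2)^T.$$

The matrix of $G$ in $y$ is triangular with nonnegative diagonal, so (A) holds. Along a weak solution, $y_3=y_2^+$ and $\frac d{dt}|x_j|=-y_j\dot x_j$ almost everywhere for $j=1,2$. Hence $|x_1|+\frac12x_1+|x_2|$ is constant, and the only weak solution is $x\equiv0$, $y\equiv(\frac12,0,0)^T$.

Each step of (1.3) is uniquely solvable, since $(y_1,y_2)$ solves a strongly monotone problem. Substitution shows that $x^i_j=-\mu y^i_j$ for $j=1,2$, and

$$y_1^i-\tfrac12+\sqrt{-1}\,y^i_2=-\tfrac12\big(1-\sqrt{-1}\,h/\mu\big)^{-i},\qquad y_3^i=(y_2^i)^+/(1+\mu).$$

For $h=\mu^3$ we get $y_2^i=-\frac12\sin(t_i/\mu)+O(\mu)$. Thus $x^h_\mu$ converges uniformly to $(0,0,t/2\pi)^T$, which is not the state of a weak solution. Such oscillations are known in discontinuous systems as hidden dynamics [15].

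Earlier convergence results use additional structure. Pang and Stewart [20] pass to weak limits when $F$ is affine in $y$ and the constraint is monotone. For passive LCS, Camlibel et al. [5] and Han et al. [16] obtain weak convergence of the multipliers; the latter select a least-norm solution at each step. Later work treats Lipschitz selections [9], monotone DVIs from dynamic games [8], time-dependent maximal monotone operators [6] and descriptor systems [4]. For maximal monotone inclusions, the implicit Euler method has order $1/2$ in general and order $1$ for subdifferentials [1, 22]. The latter case does not include passive LCS with nonsymmetric $M$ in general.

We use two conditions on the data. Given a norm $\|\cdot\|$ on $R^n$ with dual norm $\|\cdot\|_*$, let $J(e)=\{\ell:\|\ell\|_*=1,\ \ell^Te=\|e\|\}$ for $e\ne0$.

**(D)** (Robust dissipativity.) There are a norm $\|\cdot\|$ and $c,\omega>0$ such that, for all $t$, all $x\neq x'$ and all $y,y'\in\Omega$, the inequalities

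$$(y_\nu-y'_\nu)^T\big(G_\nu(t,x,y)-G_\nu(t,x',y')\big)\le c\|x-x'\|\,|y_\nu-y'_\nu|,\qquad\nu=1,\dots,N,$$

imply $\ell^T(F(t,x,y)-F(t,x',y'))\le\omega\|x-x'\|$ for all $\ell\in J(x-x')$.

**(T)** (Tameness.) $G(t,x,y)=H(u(t,x),y)$, where $u$ is a $C^1$ map into a Euclidean space, $H$ is locally Lipschitz, and $H$ and $\Omega$ are definable in one o-minimal structure on the real field [12].

Semialgebraic $H$ and $\Omega$ are definable. In particular, (T) holds if $\Omega$ is polyhedral and $G$ is a polynomial in $y$ with $C^1$ coefficients. It places no restriction on $F$. Condition (D) is modeled on the condition of Dupuis and Ishii [13] for the Skorokhod problem; see also [17]. It is also related to the strengthened one-sided Lipschitz condition, under which Euler's method for differential inclusions has order one [18].

Our results are as follows.

- Under (D), $\|x^h_\mu-x^*\|_\infty=O(h+\mu)$ whenever (1.1) has a weak solution $(x^*,y^*)$ with bounded multiplier (Theorem 3.1).
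- Under (D), (T) and the boundedness hypothesis of [7], such a solution exists, $\dot x^h_\mu\to\dot x^*$ almost everywhere, and $y^h_\mu$ converges strongly to the set of multipliers (Theorem 3.3, the main result). No subsequence is extracted, and $h$ and $\mu$ are unrelated.
- For LCS with a $P_0$-matrix, (D) is equivalent to Lipschitz dependence of the state on $(x^0,g)$ (Theorem 2.6).
- For passive systems on boxes with a positive definite storage matrix, a solvable initial constraint and a smooth input varying in the range of $Q$, the boundedness hypothesis is unnecessary. The multipliers converge in $L^2$ to the least-norm multiplier with order $\sqrt{h+\mu}$ (Theorem 3.4).

To our knowledge, strong convergence for nonmonotone DVIs with nonconvex solution sets is new, and so are these orders for passive systems with nonsymmetric $M$. We do not claim that (D) is necessary for convergence.

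Section 2 treats the regularized problem and characterizes (D) for linear systems. Section 3 analyzes the method (1.3). Section 4 gives examples on the scope and sharpness of the results.

## 2. Convergence of regularization approximation.

### 2.1. Robust dissipativity.

For $\mu>0$ and $\gamma\in R^m$, the set $\mathrm{SOL}(\Omega,G(t,x,\cdot)+\mu I+\gamma)$ is a singleton [14, Theorem 3.5.15]. For $\gamma=0$, call its element $S_\mu(t,x)$, and put

$$V_\mu(t,x)=F(t,x,S_\mu(t,x)).$$

Both maps are continuous. To see this, extend $G$ constantly in $t$ outside $[0,T]$, and let $\Pi$ be the projection onto $\Omega$. Unique solvability makes

$$(t,x,z)\mapsto\big(t,x,G(t,x,\Pi z)+\mu\Pi z+z-\Pi z\big)$$

a continuous bijection of $R^{1+n+m}$. By invariance of domain it is a homeomorphism.

Below, $C$ denotes constants independent of $h$, $\mu$ and the time index.

**Lemma 2.1.** *Under (D) there are $\theta,\Lambda>0$ with the following property. Let $\mu\ge0$, $e\ne0$, and*

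$$y\in\mathrm{SOL}(\Omega,G(t,x,\cdot)+\mu I+\gamma),\qquad y'\in\mathrm{SOL}(\Omega,G(t',x',\cdot)+\mu I+\gamma').$$

*If $|t-t'|+|x-x'-e|+|\gamma-\gamma'|\le\theta\|e\|$, then*

$$\ell^T\big(F(t,x,y)-F(t',x',y')\big)\le\Lambda\|e\|\qquad\text{for all }\ell\in J(e).$$

*Proof.* Since $\Omega$ is a product, the two variational inequalities hold blockwise. With $d=y-y'$, adding them gives

$$d_\nu^T\big(G_\nu(t,x,y)-G_\nu(t',x',y')+\gamma_\nu-\gamma'_\nu\big)\le-\mu|d_\nu|^2.$$

Hence $d_\nu^T(G_\nu(t,x,y)-G_\nu(t,x-e,y'))\le(\kappa+1)\theta\|e\||d_\nu|$. Take $\theta=c/(\kappa+1)$. Apply (D) to $x$ and $x-e$, and use $|F(t,x-e,y')-F(t',x',y')|\le\kappa\theta\|e\|$. □

We shall use the following form of Gronwall's inequality. Let $e(\cdot)$ be absolutely continuous and $\eta\ge0$. Suppose that $\ell^T\dot e(t)\le L\|e(t)\|$ for $\ell\in J(e(t))$, at almost every $t$ with $\|e(t)\|>\eta$. Then

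$$\|e(t)\|\le\exp(Lt)\max\{\|e(0)\|,\eta\}. \tag{2.1}$$

Indeed, $\frac d{dt}\|e\|=\ell^T\dot e$ wherever $e\neq 0$ and both derivatives exist. So $\varphi=\max\{\|e\|,\eta\}$ satisfies $\dot\varphi\le L\varphi$ almost everywhere.

**Lemma 2.2.** *Assume (D), and let $\mu\ge0$. Let $x$ and $x'$ be states of (1.1), with arbitrary initial values and with $G$ replaced by $G+\mu I+\gamma(t)$ and $G+\mu I+\gamma'(t)$, respectively. Then*

$$\|x-x'\|_\infty\le C\big(|x(0)-x'(0)|+\|\gamma-\gamma'\|_\infty\big).$$

*In particular, all weak solutions of (1.1) have the same state.*

*Proof.* Apply Lemma 2.1 and (2.1) with $e=x-x'$ and $\eta=\|\gamma-\gamma'\|_\infty/\theta$. □

### 2.2. Convergence analysis.

The solution sets of the constraint need not be convex. On a bounded $\Omega$, however, (D) makes their images under $F$ convex.

**Lemma 2.3.** *If (D) holds and $\Omega$ is bounded, then $\mathcal F(t,x)=\{F(t,x,y):y\in\mathrm{SOL}(\Omega,G(t,x,\cdot))\}$ is nonempty, compact and convex.*

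*Proof.* Only convexity needs proof. Let $w$ be a convex combination of points $F(t,x,\bar y^j)\in\mathcal F(t,x)$, and let $R=\max_{y\in\Omega}|y|$. Fix $0<\lambda<1/\max\{\kappa,\Lambda\}$. By Brouwer's theorem there is $e_\mu$ with

$$e_\mu=\lambda\big(V_\mu(t,x+e_\mu)-w\big).$$

Each $\bar y^j$ belongs to $\mathrm{SOL}(\Omega,G(t,x,\cdot)+\mu I-\mu\bar y^j)$. Suppose that $\theta\|e_\mu\|>\mu R$. Applying Lemma 2.1 to each $\bar y^j$ and averaging gives $\|e_\mu\|\le\lambda\Lambda\|e_\mu\|$, which is impossible. Hence $e_\mu\to0$ and $V_\mu(t,x+e_\mu)\to w$ as $\mu\downarrow0$. Any cluster point $y$ of $S_\mu(t,x+e_\mu)$ lies in $\mathrm{SOL}(\Omega,G(t,x,\cdot))$ and satisfies $F(t,x,y)=w$. □

**Theorem 2.4.** *Assume (D). For each $\mu>0$, the problem $\dot x=V_\mu(t,x)$, $x(0)=x^0$, has a unique solution $x_\mu$ on $[0,T]$. Every weak solution $(x^*,y^*)$ of (1.1) with bounded multiplier satisfies $\|x_\mu-x^*\|_\infty\le C\mu\|y^*\|_\infty$. Such a weak solution exists if $\Omega$ is bounded.*

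*Proof.* Peano's theorem gives a local solution. By Lemma 2.1,

$$\ell^TV_\mu(t,x)\le\|V_\mu(t,x^0)\|+\Lambda\|x-x^0\|\qquad\text{for }\ell\in J(x-x^0),$$

which excludes blow-up. Uniqueness follows from Lemma 2.2. So does the estimate, on taking $\gamma=0$ and $\gamma'=-\mu y^*$.

If $\Omega$ is bounded, then $\mathcal F$ is upper semicontinuous, has linear growth, and has nonempty compact convex values. Thus $\dot x\in\mathcal F(t,x)$, $x(0)=x^0$, has a solution on $[0,T]$ [11, §5]. A measurable selection [21, Chapter 14] supplies a multiplier. □

### 2.3. Linear complementarity system.

In this subsection all blocks are scalar, so $\Omega$ is a box, possibly unbounded. We consider

$$F=f(t,x)+By,\qquad G=Qx+My+g(t), \tag{2.2}$$

where $f$ and $g$ are Lipschitz and all principal minors of $M$ are nonnegative. For $\alpha\subseteq\{1,\dots,m\}$, let $E_\alpha$ be the adjugate of $M_{\alpha\alpha}$, padded with zeros to size $m\times m$. The adjugate of a $1\times1$ matrix is $1$, and we set $E_\emptyset=0$ and $\det M_{\emptyset\emptyset}=1$. Let $\mathcal I=\{\alpha:\det M_{\alpha\alpha}=0\}$.

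**Lemma 2.5.** *If $d_j(p+Md)_j<0$ whenever $d_j\ne0$, then*

$$d=\hat d-\sum_{\alpha\in\mathcal I}\lambda_\alpha E_\alpha p,\qquad\lambda_\alpha\ge0,\qquad|\hat d|\le C|p|,$$

*where $C$ depends only on $M$.*

*Proof.* Let $\beta$ be the support of $d$. Then $(M_{\beta\beta}+D)d_\beta=-p_\beta$ for a positive diagonal matrix $D$. With $\pi_\alpha=\prod_{j\in\beta\setminus\alpha}D_{jj}$, we have

$$\Delta:=\det(M_{\beta\beta}+D)=\sum_{\alpha\subseteq\beta}\pi_\alpha\det M_{\alpha\alpha}>0.$$

Differentiating this identity in the entries of $M$ shows that the padded adjugate of $M_{\beta\beta}+D$ is $\sum_{\alpha\subseteq\beta}\pi_\alpha E_\alpha$. Hence $d=-\sum_{\alpha\subseteq\beta}(\pi_\alpha/\Delta)E_\alpha p$. For $\alpha\notin\mathcal I$ we have $\pi_\alpha/\Delta\le1/\det M_{\alpha\alpha}$, and these terms form $\hat d$. □

**Theorem 2.6.** *Let $M$ be a $P_0$-matrix, and fix $A,B,Q$ and $T$. The following are equivalent.*

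(a) *Condition (D) holds for (2.2), for every box and all Lipschitz $f,g$.*

(b) *There is $C$ such that any two states $x,x'$ of (1.2) with Lipschitz inputs $g,g'$ satisfy $\|x-x'\|_\infty\le C(|x(0)-x'(0)|+\|g-g'\|_\infty)$.*

(c) *There are a norm and $c_0>0$ such that $\ell^TBE_\alpha(Qe+\gamma)\ge0$ whenever $\alpha\in\mathcal I$, $e\ne0$, $\ell\in J(e)$ and $|\gamma|\le c_0\|e\|$.*

*Proof.* Lemma 2.2 shows that (a) implies (b).

Assume (c), and put $c=c_0/(2\sqrt m)$. With $e=x-x'$ and $d=y-y'$, the premise of (D) reads $d_j(Qe+Md)_j\le c\|e\||d_j|$. Set $\gamma_j=-2c\|e\|\,\mathrm{sign}(d_j)$. Lemma 2.5 applies with $p=Qe+\gamma$, and (c) gives $\ell^TBd\le\ell^TB\hat d\le C\|e\|$. This proves (a).

Assume (b). Let $\gamma(t)$ and a positive diagonal matrix $D(t)$ be Lipschitz, and let

$$\dot e=Ae+Bd,\qquad d=-(M+D)^{-1}(Qe+\gamma). \tag{2.3}$$

Put $y=d^+$ and $y'=d^-$, so that $d=y-y'$ and $y\perp Dy'$. Solve $\dot x'=Ax'+By'$ with $x'(0)=0$, and set

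$$x=x'+e,\qquad g=Dy'-Qx-My,\qquad g'=Dy-Qx'-My'.$$

Then $(x,y)$ and $(x',y')$ solve (1.2) with the Lipschitz inputs $g$ and $g'$, and $g-g'=\gamma$. Hence $\|e\|_\infty\le C(|e(0)|+\|\gamma\|_\infty)$. By approximation, this bound extends to piecewise constant $D$ and bounded piecewise continuous $\gamma$.

We now construct a norm by a standard converse Lyapunov argument (cf. [19]). Replace $A$ in (2.3) by $A-\lambda I$, where $\lambda>0$ and $C\exp(-\lambda T)\le\frac12$. For $|\gamma|\le1$, the bound just proved, applied to $\exp(\lambda t)e(t)$, gives

$$|e(t)|\le C\big(\exp(-\lambda t)|e(0)|+\exp(\lambda T)\big),\qquad 0\le t\le T.$$

Iterating over intervals of length $T$, we see that the set of points reachable at any time from the Euclidean unit ball, with piecewise constant $D$ and $|\gamma|\le1$, is bounded. Its closed convex hull is a symmetric convex body, and hence the unit ball of a norm $\|\cdot\|$. For constant $D$ and $\gamma$ the flow is affine, so it preserves this body. Consequently

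$$\ell^TB(M+D)^{-1}(Qe+\gamma)\ge\ell^T(A-\lambda I)e\qquad\text{if }\|e\|=1,\ \ell\in J(e),\ |\gamma|\le1.$$

Fix $\alpha\in\mathcal I$. Take $D_{jj}=\varepsilon$ for $j\in\alpha$, and let $D_{jj}\to\infty$ for $j\notin\alpha$. Multiply the resulting inequality by $\det(M_{\alpha\alpha}+\varepsilon I)>0$ and let $\varepsilon\downarrow0$. This yields $\ell^TBE_\alpha(Qe+\gamma)\ge0$, and (c) follows by homogeneity. □

For $M=0$, statement (c) is a form of the condition in [13]. Theorem 2.6 shows that for a general $P_0$-matrix the relevant directions come from the adjugates of the singular principal submatrices.

We next verify (c) under the following condition, in which $M$ need not be symmetric.

**(P)** $M$ is positive semidefinite, and there is a symmetric positive definite $K$ such that $KBd=Q^Td$ whenever $d^TMd=0$.

The passivity inequality for $(A,B,Q,M)$ with a positive definite storage matrix $K$ implies (P). The next lemma is a version of the known norm for normal reflection in polyhedra [13, 17]. We include a proof.

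**Lemma 2.7.** *For every finite set $\mathcal B\subset R^n$ there are a norm and $\delta_0>0$ such that*

$$(\ell^Tb)(b^Te)\ge\delta_0|\ell^Tb|\,\|e\|\qquad\text{for all }b\in\mathcal B,\ e\ne0,\ \ell\in J(e). \tag{2.4}$$

*Proof.* We may assume that $\mathcal B$ contains a nonzero vector. Let $X$ range over the spans of subsets of $\mathcal B$, including $\{0\}$, and let $\Pi_X$ be the orthogonal projection onto $X^\perp$. Let $\vartheta$ be the least nonzero value of $|\Pi_Xb|$, and let $\beta=\max|b|$. Choose $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_n\le1$ with $\varepsilon_{k+1}\ge4\beta\varepsilon_k/\vartheta$. Define

$$\|e\|=\max_X\,(1+\varepsilon_{\dim X}^2)^{1/2}|\Pi_Xe|.$$

Suppose that the maximum is attained at $X$, and put $k=\dim X$ and $p=\Pi_Xe$. Comparison with $\{0\}$ gives $|e-p|\le\varepsilon_k|p|$. If $b\in X$, then $b^Tp=0$. If $b\notin X$, comparison with $X+Rb$ gives

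$$\frac{(b^Tp)^2}{|\Pi_Xb|^2}\ge\frac{\varepsilon_{k+1}^2-\varepsilon_k^2}{1+\varepsilon_{k+1}^2}|p|^2\ge\frac{\varepsilon_{k+1}^2}4|p|^2.$$

In that case $|b^Tp|\ge\vartheta\varepsilon_{k+1}|p|/2$, while $|b^T(e-p)|\le\vartheta\varepsilon_{k+1}|p|/4$. Since $\|e\|\le\sqrt2|p|$, in both cases (2.4) holds with $p$ in place of $\ell$ and $\delta_0=\vartheta\varepsilon_1/6$. The vectors $\ell$ satisfying (2.4) for a given $e$ form a convex cone, and $J(e)$ lies in the convex cone generated by the vectors $p$ above. □

**Corollary 2.8.** *Condition (P) implies (D) for the data (2.2).*

*Proof.* After the change of variables $x\mapsto K^{1/2}x$, we may assume $K=I$. Let $\alpha\in\mathcal I$. The positive semidefinite matrix $M_{\alpha\alpha}$ has the same kernel as its transpose. Its adjugate vanishes unless this kernel is a line, and it has a nonnegative diagonal. Therefore

$$E_\alpha=q_\alpha q_\alpha^T,\qquad q_\alpha^TMq_\alpha=0,\qquad b_\alpha:=Bq_\alpha=Q^Tq_\alpha \tag{2.5}$$

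for some vector $q_\alpha$, possibly zero. It follows that

$$\ell^TBE_\alpha(Qe+\gamma)=(\ell^Tb_\alpha)(b_\alpha^Te+q_\alpha^T\gamma).$$

Lemma 2.7 for $\{b_\alpha\}$ now gives statement (c) of Theorem 2.6. □

## 3. Regularized time-stepping method.

For iterates of (1.3), write

$$\Delta^i=x^i-x^{i-1},\qquad v^i=\Delta^i/h,\qquad F^i=F(t_i,x^i,y^i).$$

The Lipschitz continuity of $F$ gives

$$|v^i-F^i|\le\kappa|\Delta^i|. \tag{3.1}$$

We begin with the state error. Its estimate does not require bounded iterates.

**Theorem 3.1.** *Assume (D). There is $\bar h>0$, independent of $\mu$, such that every step of (1.3) is solvable for $h\le\bar h$, and uniquely so if $\sigma=0$. If (1.1) has a weak solution $(x^*,y^*)$ with bounded multiplier, then all iterates with $h\le\bar h$ satisfy*

$$\|x^h_\mu-x^*\|_\infty\le C(h+\mu). \tag{3.2}$$

*Proof.* A step is a solution of $e=h\phi(e)$, where

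$$\phi(e)=F\big(t_{i+1},x^i+(1-\sigma)e,S_\mu(t_{i+1},x^i+e)\big).$$

Lemma 2.1 gives $\ell^T\phi(e)\le\|V_\mu(t_{i+1},x^i)\|+C\|e\|$ for $\ell\in J(e)$. If $Ch\le\frac12$, the solutions of $e=\lambda h\phi(e)$ with $0\le\lambda\le1$ are therefore bounded, and the Leray-Schauder theorem gives existence. For $\sigma=0$ and $h\Lambda<1$, Lemma 2.1 gives uniqueness.

Since $y^*$ is bounded, passing to the limit along suitable times $t\downarrow0$ produces $y^0\in\mathrm{SOL}(\Omega,G(0,x^0,\cdot))$. Put $F^0=F(0,x^0,y^0)$ and $\Delta^0=hF^0$. Suppose that $i\ge0$ and $\theta\|\Delta^{i+1}\|>h+\mu|y^0|$. Apply Lemma 2.1 to the iterates $i+1$ and $i$ with $e=\Delta^{i+1}$, taking $\gamma'=-\mu y^0$ when $i=0$. Together with (3.1), this gives for $\ell\in J(\Delta^{i+1})$

$$\|\Delta^{i+1}\|\le h\ell^TF^i+Ch\|\Delta^{i+1}\|\le(1+Ch)\|\Delta^i\|+Ch\|\Delta^{i+1}\|.$$

So, for small $h$ and in all cases,

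$$\|\Delta^{i+1}\|\le\max\big\{(1+Ch)\|\Delta^i\|,\ (h+\mu|y^0|)/\theta\big\}.$$

Hence $|\Delta^i|\le C(h+\mu)$ for every $i$.

Let $e=x^h_\mu-x^*$. For almost every $t\in(t_{i-1},t_i)$, the vector $y^*(t)$ solves the regularized constraint with $\gamma'=-\mu y^*(t)$. Moreover,

$$|t_i-t|+|x^i-x^*(t)-e(t)|+\mu|y^*(t)|\le C_1(h+\mu).$$

If $\theta\|e(t)\|>C_1(h+\mu)$, Lemma 2.1 and (3.1) yield

$$\ell^T\dot e(t)\le\Lambda\|e(t)\|+C(h+\mu)\le C\|e(t)\|\qquad\text{for }\ell\in J(e(t)).$$

Now (3.2) follows from (2.1). □

To rule out oscillation of the velocities, we need a version of Lemma 2.1 in a frame that moves with the solution. We use the following stratification theorem [12, 4.8]. Let $\mathcal S$ be a closed definable set and $\pi$ a coordinate projection. Then $\mathcal S$ is a finite disjoint union of $C^1$ submanifolds, called strata, with two properties.

- **(W1)** For each stratum $Z$, the set $\pi(Z)$ is a $C^1$ submanifold, and $\pi(T_zZ)=T_{\pi z}\pi(Z)$ for $z\in Z$.
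- **(W2)** If points $z_j$ of a stratum $Z'$ converge to a point $z$ of a stratum $Z$, and the spaces $T_{z_j}Z'$ converge, then their limit contains $T_zZ$.

The use of stratifications along curves follows ideas from nonsmooth optimization [3, 10]. We stratify only the unregularized solution graph, so that one stratification serves all $\mu$.

**Lemma 3.2.** *Assume (D) and (T), let $\Omega$ be bounded, and let $x^*:[0,T]\to R^n$ be Lipschitz. Almost every $\tau\in(0,T)$ has the following property, with $w=\dot x^*(\tau)$. For each $\delta>0$ there are $\rho,L>0$ such that*

$$\ell^T\big(V_\mu(t+h,x+hv)-V_\mu(t,x)\big)\le(L+\Lambda\|\xi\|)h \tag{3.3}$$

*whenever $0<\mu\le\rho$, $h>0$, the points $(t,x)$ and $(t+h,x+hv)$ are within distance $\rho$ of $(\tau,x^*(\tau))$, and*

$$\|\xi\|\ge\delta,\qquad|v-w-\xi|\le\tfrac12\theta\|\xi\|,\qquad\ell\in J(\xi).$$

*Proof.* Stratify the closed definable set

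$$\mathcal S=\{(a,\gamma,y):y\in\mathrm{SOL}(\Omega,H(a,\cdot)+\gamma)\},\qquad\text{with }\pi(a,\gamma,y)=(a,\gamma).$$

Let $p(t)=(u(t,x^*(t)),0)$. Each of the finitely many sets $\{t:p(t)\in\pi(Z)\}$ has at most countably many isolated points. At any other point of such a set where $p$ is differentiable, $\dot p$ is tangent to $\pi(Z)$. Thus, for almost every $\tau$, the derivative $w$ exists and $\dot p(\tau)$ is tangent to every $\pi(Z)$ that contains $p(\tau)$. Fix such a $\tau$.

*Step 1.* We claim that for each $\eta>0$ there are $\rho_1,L_1>0$ with the following property. At every $z\in\mathcal S$ with $|\pi z-p(\tau)|\le\rho_1$, the stratum through $z$ has a tangent vector $(\dot a,\dot\gamma,\dot y)$ such that

$$|(\dot a,\dot\gamma)-\dot p(\tau)|\le\eta,\qquad|\dot y|\le L_1. \tag{3.4}$$

Otherwise there are $z_j\in\mathcal S$ with $\pi z_j\to p(\tau)$ at which (3.4) fails for $L_1=j$. Since $\Omega$ is bounded, we may assume that the $z_j$ lie in one stratum $Z'$, that they converge to a point $z$ of a stratum $Z$, and that $T_{z_j}Z'$ converges. By (W1), $T_zZ$ contains a vector that projects to $\dot p(\tau)$. By (W2), this vector is a limit of vectors in $T_{z_j}Z'$, a contradiction.

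*Step 2.* Let $(t,x)$ be within distance $\rho$ of $(\tau,x^*(\tau))$, let $\mu\le\rho$, and put $y=S_\mu(t,x)$. Then $z=(u(t,x),\mu y,y)$ belongs to $\mathcal S$. If $\rho$ is small, Step 1 gives a $C^1$ curve $(a_s,\gamma_s,y_s)$ in $\mathcal S$ that starts at $z$ and whose initial velocity satisfies (3.4). Define

$$\gamma'_s=\gamma_s-\mu y_s+H(a_s,y_s)-H(u(t+s,x+sw),y_s).$$

Then $y_s\in\mathrm{SOL}(\Omega,G(t+s,x+sw,\cdot)+\mu I+\gamma'_s)$ and $\gamma'_0=0$. Let $L_H$ be a Lipschitz constant of $H$ on the product of $\Omega$ with a fixed neighborhood of $u(\tau,x^*(\tau))$. We have

$$\limsup_{s\downarrow0}\frac{|\gamma'_s|}s\le\eta+\mu L_1+L_H\Big(\eta+\big|\big(Du(t,x)-Du(\tau,x^*(\tau))\big)(1,w)\big|\Big).$$

Choose first $\eta$ and then $\rho$ so that the right-hand side is less than $\theta\delta/2$.

For small $s>0$ we then have $s|v-w-\xi|+|\gamma'_s|\le\theta\|s\xi\|$. Lemma 2.1 with $e=s\xi$ gives

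$$\ell^T\big(V_\mu(t+s,x+sv)-F(t+s,x+sw,y_s)\big)\le\Lambda\|\xi\|s.$$

Also $|F(t+s,x+sw,y_s)-V_\mu(t,x)|\le\kappa(1+|w|+L_1)s+o(s)$. Hence the upper right Dini derivative of $\ell^TV_\mu$ in the direction $(1,v)$ is at most $L+\Lambda\|\xi\|$, with $L$ independent of $(t,x)$, $\mu$, $v$, $\xi$ and $\ell$. This holds at every point of the segment in (3.3). Since $V_\mu$ is continuous, (3.3) follows. □

We can now prove the main result. For the state $x^*$ of (1.1), let

$$Y(t)=\{y\in\mathrm{SOL}(\Omega,G(t,x^*(t),\cdot)):F(t,x^*(t),y)=\dot x^*(t)\}.$$

The multipliers of (1.1) are exactly the integrable selections of $Y$.

**Theorem 3.3.** *Assume (A), (D) and (T). Let $h_k\to0$ and $\mu_k\to0$ in any manner, and suppose that the corresponding iterates satisfy $|y^i|\le R$ for all $i$ and $k$. Write $x_k=x^{h_k}_{\mu_k}$ and $y_k=y^{h_k}_{\mu_k}$. Then the following statements hold.*

1. *The DVI (1.1) has a weak solution with bounded multiplier. Its state $x^*$ is unique, and $\|x_k-x^*\|_\infty=O(h_k+\mu_k)$.*
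2. *$\dot x_k\to\dot x^*$ almost everywhere and in $L^p$ for every $p<\infty$.*
3. *There are weak solutions $(x^*,\hat y_k)$ such that $y_k-\hat y_k\to0$ almost everywhere and in $L^p$ for every $p<\infty$. In particular, if the multiplier $y^*$ is unique, then $y_k\to y^*$ in both senses.*

*Proof.* Replace each $\Omega_\nu$ by its intersection with the closed ball of radius $R$. Conditions (A), (D) and (T) persist, and the given iterates are iterates for the truncated problem. By Theorems 2.4 and 3.1, $\|x_k-x^*\|_\infty=O(h_k+\mu_k)$ for a Lipschitz function $x^*$. In particular the $x^i$, and hence the $v^i$, are bounded. By (3.1), $|v^i-F^i|\le Ch$.

Fix $\tau$ as in Lemma 3.2 for the truncated problem, and let $w=\dot x^*(\tau)$. Fix $\delta>0$, with the corresponding $\rho$ and $L$, and let $\varepsilon\in(0,\tau)$ be small. For large $k$, choose $j<l$ with

$$\tau-\varepsilon\in(t_{j-1},t_j],\qquad\tau\in(t_{l-1},t_l].$$

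Then $\mu_k\le\rho$, and all points $(t_i,x^i)$ with $j\le i\le l$ are within distance $\rho$ of $(\tau,x^*(\tau))$. For these $i$ put

$$s_i=t_i-t_j,\qquad z^i=x^i-x^j-s_iw,\qquad U^i=s_i(v^i-w)-z^i,\qquad\zeta=\max_{j\le i\le l}|z^i|.$$

The quantity $U^i$ is a discrete derivative with respect to a dilation of time and space, as in the regularizing estimate of Bénilan and Crandall [2]. It satisfies

$$U^j=0,\qquad U^{i+1}-U^i=s_i(v^{i+1}-v^i). \tag{3.5}$$

Suppose that $\|U^{i+1}\|>\max\{\delta s_l,\ 2\zeta/\theta\}$, and put $\xi=U^{i+1}/s_{i+1}$. Then

$$\|\xi\|\ge\delta,\qquad|v^{i+1}-w-\xi|=|z^{i+1}|/s_{i+1}\le\tfrac12\theta\|\xi\|.$$

Also $\|\xi\|\le C$, because $\xi$ is the difference between $v^{i+1}$ and the mean of $v^{j+1},\dots,v^{i+1}$. Since $F^i=V_\mu(t_i,x^i)$, Lemma 3.2 gives

$$\ell^T(v^{i+1}-v^i)\le L'h\qquad\text{for }\ell\in J(\xi)=J(U^{i+1}),$$

where $L'$ does not depend on $\varepsilon$, $k$ or $i$. By (3.5), $\|U^{i+1}\|\le\|U^i\|+L's_lh$.

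Induction on $i$ now yields

$$\|U^l\|\le\delta s_l+2\zeta/\theta+L's_l^2,\qquad\text{so that}\qquad\|v^l-w\|\le\delta+C\zeta/s_l+L's_l.$$

As $k\to\infty$, we have $s_l\to\varepsilon$. By uniform convergence,

$$\limsup_k\zeta\le\max_{0\le s\le\varepsilon}|x^*(\tau-\varepsilon+s)-x^*(\tau-\varepsilon)-sw|.$$

The right-hand side is $o(\varepsilon)$, since $x^*$ is differentiable at $\tau$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$, we obtain $v^l\to w$. This proves almost everywhere convergence in statement 2. Convergence in $L^p$ follows from boundedness.

We return to the original set $\Omega$. For $\tau$ as above, pass to the limit in (1.3) and (3.1). Every cluster point of the bounded sequence $y_k(\tau)$ lies in

$$Y_R(\tau)=\{y\in Y(\tau):|y|\le R\}.$$

Thus $Y_R(\tau)$ is nonempty and compact, and $\mathrm{dist}(y_k(\tau),Y_R(\tau))\to0$. The map $Y_R$ has a measurable graph, so there are measurable nearest points $\hat y_k(t)\in Y_R(t)$ to $y_k(t)$ [21, Chapter 14]. Each $(x^*,\hat y_k)$ is a weak solution of (1.1). Dominated convergence gives statement 3, and Lemma 2.2 completes statement 1. □

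For passive systems we can also prove the boundedness of the iterates, identify the limiting multiplier, and estimate its error.

**Theorem 3.4.** *Let $\Omega$ be a box, and let the data (2.2) satisfy (P). Suppose that $g(t)=g^0+Qr(t)$, where $r$ has a Lipschitz derivative, and that $\mathrm{SOL}(\Omega,G(0,x^0,\cdot))$ contains a point $y^0$. Then (1.1) has a unique state $x^*$. For almost every $t$, the set $Y(t)$ has a unique least-norm element $y^*(t)$, and $y^*$ is a bounded multiplier. For all sufficiently small $h$ and $\mu$,*

$$\|x^h_\mu-x^*\|_\infty\le C(h+\mu),\qquad\|y^h_\mu-y^*\|_{L^2}\le C\sqrt{h+\mu}. \tag{3.6}$$

*Proof.* Condition (D) holds by Corollary 2.8, and (T) holds with $u=Qx+g(t)$. We may assume $K=I$. Then (P) gives $|(B-Q^T)d|^2\le Cd^TMd$. Hence there is $h_0>0$ such that

$$d^T(M+hQB)d\ge\tfrac h2\big(|Bd|^2+|Q^Td|^2\big)\qquad\text{for all }d\text{ and }0<h\le h_0. \tag{3.7}$$

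*Step 1: the velocities have bounded variation.* Put $a^i=v^i+(r(t_i)-r(t_{i-1}))/h$. For $d=y^1-y^0$, adding the two variational inequalities gives

$$d^T(hQa^1+Md+\mu y^1)\le0.$$

For small $h$ we have $|a^1-Bd|\le C(1+h|Bd|)$. By (3.7),

$$\tfrac h2\big(|Bd|^2+|Q^Td|^2\big)+\mu|d|^2\le Ch|Q^Td|(1+h|Bd|)+\mu|y^0||d|.$$

Young's inequality yields $h|Bd|^2+\mu|d|^2\le C(h+\mu)$. Since $|Bd|\le C|d|$, it follows that $|Bd|\le C$ and $|a^1|\le C$.

For $i\ge1$ and $d=y^{i+1}-y^i$, we have $d_j(hQa^{i+1}+Md)_j\le-\mu d_j^2$ for every $j$. Lemma 2.5, (2.5) and the Lipschitz continuity of $f$ and $\dot r$ give

$$a^{i+1}-a^i=-\sum_{\alpha\in\mathcal I}\lambda_{i\alpha}(b_\alpha^Ta^{i+1})b_\alpha+O\big(h(1+|a^i|+|a^{i+1}|)\big),\qquad\lambda_{i\alpha}\ge0. \tag{3.8}$$

Use the norm of Lemma 2.7 for $\{b_\alpha\}$. Choose $e$ with $\|e\|=1$ and $e^Ta^{i+1}=\|a^{i+1}\|_*$, so that $a^{i+1}$ is a nonnegative multiple of an element of $J(e)$. Multiplying (3.8) by $e^T$ and using (2.4), we get

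$$\|a^{i+1}\|_*+\delta_0\sum_\alpha\lambda_{i\alpha}|b_\alpha^Ta^{i+1}|\le\|a^i\|_*+Ch(1+|a^i|+|a^{i+1}|).$$

The discrete Gronwall inequality bounds the $a^i$. Summation then bounds $\sum_{i,\alpha}\lambda_{i\alpha}|b_\alpha^Ta^{i+1}|$. In view of (3.8),

$$\max_i|v^i|+\sum_i|v^{i+1}-v^i|\le C. \tag{3.9}$$

*Step 2: the multiplier is a Lipschitz function of the state, the velocity and $\mu$.* The matrix $W=M+h_0QB$ is positive semidefinite by (3.7). Let $\Upsilon_\mu(\xi)$ be the unique element of

$$\mathrm{SOL}\big(\Omega,\ g^0+Q\xi+(W+\mu I)(\cdot)\big).$$

By strong monotonicity it is continuous in $\xi$ and $\mu>0$. Put $\xi^i=x^i+r(t_i)-h_0By^i$. These vectors are bounded by (3.9), and $y^i=\Upsilon_\mu(\xi^i)$ for $i\ge1$.

Monotonicity also shows that $|\Upsilon_\mu(\xi)|\le|y|$ for every solution $y$ of the same problem with $\mu=0$. In particular, $|\Upsilon_\mu(\xi^0)|\le|y^0|$.

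Let $y=\Upsilon_\mu(\xi)$, and let $\alpha$ index the components of $y$ that lie strictly between their bounds. Then

$$y_\alpha=-(W_{\alpha\alpha}+\mu I)^{-1}\big(\bar g+(Q\xi)_\alpha\big), \tag{3.10}$$

where $\bar g$ and the remaining components of $y$ depend only on the face of $\Omega$ containing $y$ in its relative interior. There are finitely many faces.

Since $W_{\alpha\alpha}$ is positive semidefinite, its range $\mathcal R_\alpha$ is the orthogonal complement of its kernel. On $\mathcal R_\alpha$, the map $(W_{\alpha\alpha}+\mu I)^{-1}$ is uniformly bounded and Lipschitz in $\mu\ge0$. By (3.7), $Q^T$ annihilates the kernel vectors of $W_{\alpha\alpha}$ padded with zeros. Hence $(Q\xi)_\alpha\in\mathcal R_\alpha$, and each formula (3.10) is Lipschitz in $\xi$, uniformly in $\mu$.

A continuous selection from finitely many functions with a common Lipschitz constant has that Lipschitz constant on every segment. Thus $\Upsilon_\mu$ is Lipschitz uniformly in $\mu$, and therefore uniformly bounded on each ball. In particular, the iterates $y^i$ are bounded.

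Fix a ball of vectors $\xi$. The kernel component of $y_\alpha$ in (3.10) is $-1/\mu$ times that of $\bar g$. By boundedness, only faces with $\bar g\in\mathcal R_\alpha$ can occur once $\mu$ is small. For those faces, (3.10) is also Lipschitz in $\mu$. So $\Upsilon_0=\lim_{\mu\downarrow0}\Upsilon_\mu$ exists, and on the ball

$$|\Upsilon_\mu(\xi)-\Upsilon_0(\xi')|\le C(\mu+|\xi-\xi'|). \tag{3.11}$$

The limit $\Upsilon_0(\xi)$ solves the problem with $\mu=0$. By the norm inequality above, it is the least-norm element of the convex solution set of that problem.

*Step 3: conclusion.* Theorems 3.3 and 3.1 give the state $x^*$ and the first estimate in (3.6). By (3.9) and Helly's theorem, $\dot x^*$ has a representative of bounded variation. For $e=x^h_\mu-x^*$, integration by parts yields

$$\|\dot e\|_{L^2}^2\le\|e\|_\infty\big(\|\dot e\|_\infty+\mathrm{Var}\,\dot e\big)\le C(h+\mu).$$

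Define the bounded function $\xi^*=x^*+r-h_0(\dot x^*-f(\cdot,x^*))$. For almost every $t$, the nonempty set $Y(t)$ is contained in $\mathrm{SOL}(\Omega,g^0+Q\xi^*(t)+W(\cdot))$. The difference $d$ of two elements of the latter set satisfies $d^TWd\le0$, so $Bd=0$ by (3.7). The two sets therefore coincide, and $y^*(t)=\Upsilon_0(\xi^*(t))$.

Finally, $|\xi^i-\xi^*(t)|\le C(h+\mu+|\dot e(t)|)$ for almost every $t\in(t_{i-1},t_i)$. The second estimate in (3.6) now follows from (3.11). □

**Remark 3.1.** Theorem 3.3 of [7] assumes strong convergence of the multipliers and a finite limit of $\|x^h_\mu-x^*\|_\infty/\mu$, and concludes with an approximate least-norm inequality. For the systems in Theorem 3.4 above, neither assumption is needed, and the limit is exactly the least-norm multiplier.

## 4. Examples.

### 4.1. A nonmonotone DVI with nonconvex solution sets.

Let $n=1$, $\Omega=[-1,1]^2$, and

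$$G=(x+y_2+g_1(t),\ -x+g_2(t))^T,\qquad g\in C^1.$$

Let $F$ be any Lipschitz function that is strictly increasing in $y_1$ and strictly decreasing in $y_2$. The map $G$ is a $P_0$-function of $y$ and is not monotone. When $x=-g_1(t)=g_2(t)$, the solution set of the constraint is the nonconvex polygonal line

$$(\{1\}\times[-1,0])\cup([-1,1]\times\{0\})\cup(\{-1\}\times[0,1]).$$

Take $c=\frac12$ in (D), and let $e=x-x'>0$ and $d=y-y'$. The second inequality of the premise gives $d_2\ge0$, and the first then gives $d_1\le0$. Hence $F(t,x,y)-F(t,x',y')\le\kappa e$, and (D) holds.

Two solutions of the constraint at the same $(t,x)$ satisfy $d_1d_2\le0$, so $F$ separates them and the multiplier is unique. Theorem 3.3 gives $y^h_\mu\to y^*$ strongly as $(h,\mu)\to0$. For instance, if $g=0$, $x^0=0$, $F=y_1-y_2+2\sin t$ and $T=2\pi$, then $x^*\equiv0$ and $y^*$ traverses the whole polygonal line.

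### 4.2. Passive systems and sharpness of the orders.

The circuit model in [7, §4.2] has a skew-symmetric $M$, a bounded box and $g=0$. It satisfies $KB=Q^T$ with $K=\mathrm{diag}(3,1)$. Theorem 3.4 therefore bounds the state and multiplier errors that were studied numerically there.

Neither order in (3.6) can be improved. Take

$$F=(y-1,\ t)^T,\qquad G=x_1,\qquad\Omega=R_+,\qquad x^0=(\tfrac12,0)^T,\qquad T=1.$$

Then $x^*(t)=((\frac12-t)^+,t^2/2)^T$, and $y^*$ is the indicator function of $(\frac12,1]$. The iterates satisfy $\mu y^i=(-x^i_1)^+$.

The error in $x_2$ at $t=1$ equals $h/2$. For small $h$ and $\mu$, (3.6) forces $y^i\ge\frac12$ for some $i$, and then $x^i_1\le-\mu/2$. Thus the state error is at least $\frac12\max\{h,\mu\}$.

If $N_h$ is odd, the jump of $y^*$ lies at the midpoint of a step, so $\|y^h_\mu-y^*\|_{L^2}^2\ge h/4$. Moreover, $x_1^i\ge\frac12-t_i$ gives $y^i\le\frac12$ whenever $t_i\le(1+\mu)/2$. Hence the squared error is also at least $(\mu/2-h)/4$. Together, these bounds show that it is at least $(h+\mu)/20$.

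### 4.3. The role of tameness.

Example 1.1 satisfies (T), so (D) cannot be omitted from Theorem 3.3. Condition (T) cannot be omitted either. Let

$$\Theta(t,s)=\sum_{k\ge1}\big(\tfrac12 4^{-k}-|s-4^{-k}|\big)^+\sin(4^kt).$$

The summands have disjoint supports in $s$, so $\Theta$ is $1$-Lipschitz in each variable. Take $n=1$, $\Omega=R\times R$, $x^0=0$, and

$$F=y_1,\qquad G=(x+\Theta(t,1-y_2),\ y_2-1)^T.$$

Then (A) holds. With $c=\frac13$, the premise of (D) gives $|d_2|\le|e|/3$ and then $ed_1\le0$, so (D) holds too. The only weak solution is $x\equiv0$, $y\equiv(0,1)^T$.

For $\mu_k=1/(4^k-1)$, the regularized problem has $1-y_2=4^{-k}$ and

$$\mu_k\dot y_1+y_1=-\tfrac12\cos(4^kt),\qquad y_1(0)=0.$$

Apart from a decaying exponential, $y_1$ is a sinusoid of frequency $4^k$ whose amplitude tends to $1/\sqrt8$. For each fixed $k$, the scheme (1.3) approximates this solution uniformly as $h\downarrow0$. Hence, for sufficiently small $h_k$, the iterates are bounded and the states converge, but the velocities and multipliers do not converge strongly.
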